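# Optimal Resolution of the Distance to Criticality from Short Recordings of Random Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvo, Martorell, Roig and Muñoz showed that autocorrelated inputs make uncoupled units look critical in short recordings. We determine what any method can achieve in their non-symmetric linear rate model. We assume that all $N$ units are recorded, that their time constant is known, and that their inputs are independent copies of a stationary Gaussian process. The input spectrum is unknown, subject to a regularity condition at frequency scale $1/T$. For $M$ independent networks of coupling $g$, each recorded for a large time $T$, the minimax error for $\delta=1-g^2$ as $N\to\infty$ is of order $(\delta+1/T)^{1/4}/(T\sqrt M)$. We prove the lower bound and construct an estimator that attains it. One recording resolves $\delta$ once $T$ is of order $\delta^{-4/5}$, well before the slowest mode has relaxed. At fixed $\delta<1$ and fixed $N/T$, one recording gives error of order $1/N$, which is optimal even if the connectivity is revealed.

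---

The hypothesis that neural circuits work close to an instability [1] is often tested by assigning them an effective coupling $g$, with $g=1$ at the transition. Two standard estimators use the covariance matrix of the activity. One fits its eigenvalue density [2] and the other measures the dispersion of its entries [3]. Calvo *et al.* [4] showed that both report strong coupling for uncoupled units when the inputs are slow and the recording is short. In fMRI data they could not separate individual participants from time-shifted surrogates, and they obtained a separation only after concatenating 136 recordings. It is natural to ask whether this limitation belongs to the estimators or to the data.

Earlier work does not settle the question. For independent time samples, low spectral moments can be estimated from far fewer samples than units [5]. Van Meegen, Kühn and Helias [6] infer $g$ from the averaged single-unit power spectrum, assuming white input. Zhao, Pasek and Nemenman [7] include finite measurement time in predictions of dimensionality, and Feng [8] derives the near-critical spectrum of the exact covariance. Closest in aim, Costa *et al.* [9] study how the uncertainty of an inferred stability margin grows near the transition. To our knowledge, no matching upper and lower bounds were known for inputs with unknown autocorrelation.

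We obtain three results for the non-symmetric model of [4], under the assumptions stated below. First, we prove a large-$N$ resolution limit that holds for every sampling scheme and every estimator. Second, we attain it without knowing the input spectrum. Third, in the regime of fixed $N/T$ studied in [4], we show that a single participant suffices. The information that we use lies in the temporal order of the frames, which the covariance matrix discards.

Consider the network

$$\dot x=-x+gWx+\eta,\qquad \delta=1-g^2\in(0,1]. \tag{1}$$

The $W_{ij}$ are independent $\mathcal N(0,1/N)$ variables. The $\eta_i$ are centered stationary Gaussian processes, independent of each other and of $W$, with covariance $\int e^{i\omega(t-s)}D(\omega)\,d\omega$. We take the stationary solution, and set $x=0$ on the asymptotically negligible event that (1) is unstable. For large $N$, the mean single-unit spectrum is

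$$q(\omega)=\frac{D(\omega)}{\omega^2+\delta}.$$

Since $D$ is unknown, $q$ says nothing about $\delta$, and we use $(\delta,q)$ as parameters. For a recording of duration $T\ge1$, call $q$ **$K$-regular** if it is even, positive and integrable, and

$$q(\omega)\le K\,(1+T|\omega-\omega'|)^K\,q(\omega')\qquad\text{for all }\omega,\omega'. \tag{2}$$

If $\delta\ge T^{-2}$, this holds with $K=4$ for white input, for the exponentially correlated input of [4] with any $\tau_c\le T$, and for all mixtures of these.

A **protocol** is a finite list of finite real signed measures $u_1,\dots,u_n$ on $[0,T]$. It records the vectors $x[u_a]=\int x\,du_a\in\mathbb R^N$. Point samples at any rate, time bins and tapered Fourier coefficients are all included. There are $M$ participants, with a common $\delta$, independent matrices and inputs, and individual spectra $q_1,\dots,q_M$. Put

$$\varepsilon(\delta)=\frac{(\delta+1/T)^{1/4}}{T\sqrt M}. \tag{3}$$

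**Theorem 1 (resolution limit).** *For each $K$ there is $c>0$ with the following property. Let $T,M\ge1$, let $q$ be $K$-regular, and let $\delta_0,\delta_1\in(0,1]$ satisfy $|\delta_1-\delta_0|\le c\,\varepsilon(\delta_0)$. Fix any protocol, any tolerance $\theta\in(0,\frac12]$, and, for each $N$, any test between $\delta_0$ and $\delta_1$. Then, for one of the two values and some spectra with $|q_m/q-1|\le\theta$,*

$$\limsup_{N\to\infty}\ \mathbb P(\text{the test errs})\ge 2/5 .$$

The constant does not depend on the protocol, so faster sampling cannot remove the limit.

The hard cases are arbitrarily small perturbations of inputs of the kind used in [4]. Compare a network at distance $\delta$ with $D=1$ to one at distance $2\delta$ with $D=1+\delta/(\omega^2+\delta)$. The second input is white noise plus an exponentially correlated part with $\tau_c=\delta^{-1/2}$. Both networks have the same $q$, and Theorem 1 applies whenever $\delta^{-1/2}\le T\le c'\delta^{-4/5}$.

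The exponent has a simple heuristic explanation, which the proofs do not use. Consider the overlap between frames,

$$G(t,s)=N^{-1}x(t)\cdot x(s).$$

Its mean is an unknown function of $t-s$. Its fluctuation $Z$ obeys $[(1+\partial_t)(1+\partial_s)-g^2]Z=\text{noise}$. In terms of the mean time $\bar t$ and the lag $\tau$, this becomes, at large scales,

$$\partial_{\bar t}Z=\partial_\tau^2Z-\delta Z+\text{noise}.$$

This is an Edwards–Wilkinson interface [10] with mass $\delta$. For $\delta\lesssim1/T$, about $\sqrt T$ of its modes do not relax during the recording. Each measures $\delta$ to accuracy $1/T$. Averaging them, as in panel unit-root tests [11], gives $T^{-5/4}$.

We now construct the estimator. Fix a smooth taper $\chi\ge0$ supported in $(0,1)$ with $\int\chi=1$, and let

$$e_j(t)=T^{-1}\chi(t/T)\,e^{-ijt/T}.$$

Let $h=x+\dot x$, so that $h[e]=x[e-\dot e]$. Define

$$Y_{jl}(x)=N^{-1/2}\Big(x[\dot e_j]\cdot\overline{x[e_l]}+x[e_j]\cdot\overline{x[\dot e_l]}\Big), \tag{4}$$

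and define $Y_{jl}(h)$ likewise. These are Fourier coefficients of $(\partial_t+\partial_s)$ applied to the overlap, so their mean is exactly zero for every stationary input. Cross-frequency products are used in a similar way in tests of stationarity [12].

Let $G_{ac}=N^{-1}x[u_a]\cdot x[u_c]$, where the $u_a$ are the real and imaginary parts of the test functions. Write $Y_{jl}(h)=\sqrt N\operatorname{tr}(bG)$ with $b$ complex symmetric, and put

$$V_{jl}=2\operatorname{tr}(bG\bar bG).$$

This is the variance that $Y_{jl}(h)$ would have for independent Gaussian units with covariance $G$. It plays the role of the time-shift surrogate.

For a scale $\kappa\in[1/T,2]$, define

$$\Psi_\kappa(d)=\operatorname{avg}\frac{|Y_{jl}(h)-(1-d)\,Y_{jl}(x)|^2}{V_{jl}}-1. \tag{5}$$

The average runs over participants and over integers with

$$\sqrt\kappa\,T\le j\le2\sqrt\kappa\,T,\qquad \kappa T\le l-j\le2\kappa T .$$

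Let $\hat\delta_\kappa$ be the larger root of the quadratic $\Psi_\kappa$, clipped to $[0,1]$, with value $1$ if it is undefined. Compute $\hat\delta_1$ first. Let $\hat\kappa$ be the smallest of $1/T,2/T,4/T,\dots$ that is at least $\hat\delta_1$, and set $\hat\delta=\hat\delta_{\hat\kappa}$. This uses $O(T)$ measurements per unit and requires no knowledge of $q$ or $K$.

**Theorem 2 (the limit is attained).** *For each $K$ and $\beta>0$ there are $C$ and $T_0$ such that, for all $T\ge T_0$, $M\ge1$, $\delta\in(0,1]$ and $K$-regular spectra $q_1,\dots,q_M$,*

$$\limsup_{N\to\infty}\ \mathbb P\big(|\hat\delta-\delta|>C\varepsilon(\delta)\big)\le\beta .$$

The spectra in Theorem 1 are $3K$-regular, so the two bounds match up to constants. For one participant and small $\delta$, the duration needed to tell $\delta$ from $2\delta$ is

$$T_*\asymp\delta^{-4/5},$$

whereas the slowest mode relaxes in a time of about $2/\delta$.

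Equation (3) also gives the cost of pooling distinct networks. At fixed total duration $MT$, the error grows as $M^{1/2}$ while $\delta T\ge1$, and as $M^{3/4}$ once $\delta T\le1$.

Theorems 1 and 2 let $N/T\to\infty$. The next result includes the regime of [4], where this ratio is fixed.

**Theorem 3 (one participant at finite $N/T$).** *Fix $\delta\in(0,1]$, $K$, $r>0$ and $\beta>0$. There are $C$ and $T_0$ such that, for $M=1$, $T\ge T_0$, $N\ge rT$ and every $K$-regular $q$,*

$$\mathbb P\big(|\hat\delta_1-\delta|>C/T\big)\le\beta .$$

*Conversely, if $\delta<1$, there is $c=c(\delta)>0$ such that every test between $\delta$ and $\delta+c/N$ errs with probability at least $2/5$ under one of them, even if $D$ and the matrix $gW$ are revealed.*

Theorem 3 allows input correlation times as long as the recording itself. It is compatible with the negative finding of [4], because the covariance matrix can lose all the relevant information.

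**Proposition 4.** *Let the protocol consist of equally spaced point samples, and let the tests use only the participants' $N\times N$ sample covariance matrices $n^{-1}\sum_a x(t_a)x(t_a)^{\mathsf T}$. Then the conclusion of Theorem 1 holds for every pair $\delta_0,\delta_1\in(0,1]$, with $1/2$ in place of $2/5$.*

These results concern the model, and we have not reanalyzed the fMRI data. A linear filter common to all units only changes $q$, so it is covered whenever (2) still holds. We do not treat unrecorded units, measurement noise, reciprocal couplings or inputs correlated across units. The estimator also assumes that the tapered coefficients are available without aliasing. Finally, Theorem 1 uses the independence of the participants' matrices and does not cover repeated sessions of one network.

## End Matter

### Appendix A: Large-$N$ law of the overlaps

Write $z=1+i\omega$, $z'=1+i\omega'$, $p=(\omega,\omega')$, $y=\omega-\omega'$ and $\langle p\rangle=1+T|p|$. Define

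$$L=z\bar z'-g^2=\delta+\omega\omega'+iy,\qquad k=|zz'|^2q(\omega)q(\omega'),\qquad w=\frac{k}{|L|^2}.$$

Condition (2) gives

$$k(p)\le C\langle p-\tilde p\rangle^{2K+4}\,k(\tilde p). \tag{A1}$$

Put $P=(I-gW/z)^{-1}$, $\lambda=g^2/(z\bar z')$ and $\lambda_0=g^2/|z|^2$. The symbols $P'$ and $\lambda_0'$ refer to frequency $\omega'$. Given $W$, the process $x$ is Gaussian with spectral matrix

$$S(\omega)=q(\omega)(1-\lambda_0)PP^*.$$

Let $\operatorname{tr}_N=N^{-1}\operatorname{tr}$. In this appendix constants may depend on $\delta$.

The function $w$ is the linear case of the four-point function of Clark, Abbott and Litwin-Kumar [13]. We need it with an error bound.

**Lemma A1.** *There is an event $\Omega$, depending only on $W$ and $g$, with $\mathbb P(\Omega^c)\le Ce^{-cN}$, on which (1) is stable and $cqI\le S\le CqI$. Uniformly in the frequencies,*

$$\frac{\operatorname{tr}_NS(\omega)}{q(\omega)}-1\qquad\text{and}\qquad\frac{\operatorname{tr}_N[S(\omega)S(\omega')]}{w(p)}-1$$

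*are $O(1/N)$ in $L^2(\Omega)$.*

*Proof.* Bai and Yin [14] proved that $\limsup_N\|W^\ell\|\le\ell+1$ almost surely for each fixed $\ell$. Choose $\ell$ with $(\ell+1)g^\ell<1/4$, and let

$$\Omega=\{\|W\|\le3,\ \|(gW)^\ell\|\le1/2\}.$$

This set contains a Frobenius neighborhood, of fixed radius, of a set whose probability tends to one. Gaussian concentration therefore bounds $\mathbb P(\Omega^c)$ as stated.

Take a cutoff $0\le\Theta(W)\le1$, with Lipschitz constant independent of $N$, that equals $1$ on $\Omega$ and is supported where $\|W\|\le4$ and $\|(gW)^\ell\|\le3/4$. On its support, $P^{-1}$ is bounded, and so is $P$ by the Neumann series. This gives the bounds on $S$.

By the Gaussian Poincaré inequality, $\Theta$ times the normalized trace of any fixed product of $P,P^*,P',P'^*$ has variance $O(N^{-2})$. It remains to find the means.

In such a trace, substitute $P=I+gWP/z$ in the first factor, or the analogous identity for $P'$, and integrate by parts in $W$. There are three kinds of terms:

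- A derivative of $\Theta$ is exponentially small.
- A derivative of an unstarred factor contributes $O(1/N)$.
- A derivative of a starred factor splits the trace into two normalized traces, each containing that factor. The weight is $\lambda$, evaluated at the frequencies of the first factor and the starred factor.

Means of products factorize by the variance bound. Let

$$t_2=\operatorname{tr}_NPP'^*,\qquad t_3=\operatorname{tr}_NP'P'^*P^*,\qquad t_4=\operatorname{tr}_NPP^*P'P'^*.$$

Up to $O(1/N)$, the means satisfy $\operatorname{tr}_NP=\operatorname{tr}_NPP'=1$ and then, successively,

$$t_2=1+\lambda t_2,\qquad t_3=1+\frac{\lambda_0'}{1-\lambda_0'}+\bar\lambda t_3,\qquad t_4=t_3+\frac{\lambda_0}{1-\lambda_0}t_3+\lambda t_4 .$$

Since $|1-\lambda|\ge\delta$, we obtain $t_2=(1-\lambda)^{-1}$ and $t_4=[(1-\lambda_0)(1-\lambda_0')|1-\lambda|^2]^{-1}$, up to $O(1/N)$. Finally, $w=q(\omega)q(\omega')/|1-\lambda|^2$. ∎

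Put $\hat u(\omega)=\int e^{i\omega t}u(dt)$. To a matrix $b$ we attach the kernel

$$B(p)=\sum_{a,c}b_{ac}\,\hat u_a(\omega)\overline{\hat u_c(\omega')}.$$

Given $W$, the cross-covariance of $x[u_a]$ and $x[u_c]$ is $\int\hat u_a\overline{\hat u_c}\,S\,d\omega$. For symmetric $b$, Wick's formula gives

$$\mathbb E[\operatorname{tr}bG\,|\,W]=\int B(\omega,\omega)\operatorname{tr}_NS\,d\omega,\qquad N\operatorname{Var}(\operatorname{tr}bG\,|\,W)=2\int|B|^2\operatorname{tr}_N[S(\omega)S(\omega')]\,dp. \tag{A2}$$

**Lemma A2.** *Fix a protocol with linearly independent measures. The conditional law of $\sqrt N(G-\mathbb E[G|W])$ converges in total variation, in probability, to that of a centered Gaussian matrix $Z$. Writing $Z(B)=\operatorname{tr}bZ$ for symmetric $b$,*

$$\mathbb E\,Z(B_1)\overline{Z(B_2)}=2\int B_1\overline{B_2}\,w\,dp. \tag{A3}$$

*Proof.* The covariances converge by (A2) and Lemma A1. On $\Omega$, the covariance of all $nN$ measurements lies between $cI$ and $CI$, with constants depending on $q$ and the protocol.

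For real symmetric $b$, the fluctuation is thus $N^{-1/2}\sum_i\mu_i(\gamma_i^2-1)$, with independent standard normal $\gamma_i$. All $|\mu_i|$ are at most $C\|b\|$, and at least $N$ of them are at least $c\|b\|$. The first fact gives the central limit theorem. The second bounds the characteristic function by $(1+c\|b\|^2/N)^{-N/4}$, which decreases in $N$ and is integrable for large $N$. Fourier inversion and Scheffé's lemma finish the proof. ∎

### Appendix B: The resolution limit

**Reduction to a Gaussian problem.** We may discard linearly dependent measurements. The law of each participant's data is invariant under rotations of $\mathbb R^N$, so $G$ is a sufficient statistic.

Let $\mathcal B$ be the space of real symmetric $b$ with $B(\omega,\omega)\equiv0$. By (A2), $\operatorname{tr}bG$ has conditional mean exactly zero for $b\in\mathcal B$.

Choose a basis $b_1,\dots,b_d$ of a complement of $\mathcal B$. The functions $\psi_i(\omega)=B_i(\omega,\omega)$ are real, even, bounded, continuous and linearly independent. Give each participant, independently, the random spectrum

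$$q_\zeta=q\Big(1+\sum_i\zeta_i\psi_i\Big),$$

with $\zeta$ uniform on a cube so small that $|q_\zeta/q-1|\le\theta$. We use the same prior under both hypotheses.

The conditional mean of $(\operatorname{tr}b_iG)_i$ is an affine function $m_N(\zeta)$. By Lemma A1, it converges in probability to $m(\zeta)=(\int\psi_iq_\zeta)_i$. The affine map $m$ is invertible and does not depend on $\delta$.

Write $Z^\parallel=(Z(B_i))_i$ and $Z^\perp=Z|_{\mathcal B}$. By Lemma A2, up to a vanishing error in total variation, the data are equivalent to

$$\big(m_N(\zeta)+N^{-1/2}Z^\parallel,\ Z^\perp\big).$$

Here $(\zeta,Z^\parallel,Z^\perp)$ has a fixed joint density and is independent of $W$. If affine maps converge to an invertible one, the images of a fixed density converge in $L^1$. Apply this with $Z^\parallel$ kept as an extra coordinate, and then drop that coordinate. The data converge in total variation to $(m(\zeta),Z^\perp)$.

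It therefore suffices to compare the Gaussian laws of $Z^\perp$ at a fixed $3K$-regular spectrum. In the following estimates, constants depend only on $K$.

Let $(E_a)$ be a basis of the kernels of $\mathcal B$ that is orthonormal in $L^2(w)$. For a real function $f$, let $H_f$ be the matrix with entries $\int fE_a\overline{E_c}\,w\,dp$. By (A3), the Fisher information of $Z^\perp$ for $\delta$ is

$$\mathcal I(\delta)=\tfrac12\|H_\varphi\|_{\rm HS}^2,\qquad \varphi=\partial_\delta\log w=-\frac{2\operatorname{Re}L}{|L|^2}.$$

The weight $w$ has a ridge along $y=0$, which may be much narrower than $1/T$. The next lemma, a weighted estimate of Plancherel–Pólya type, shows that the kernels of $\mathcal B$ cannot concentrate on it.

**Lemma B1.** *Every $B$ in the complex span of these kernels satisfies*

$$|B(p)|^2w(p)\le CT^2\int|B(\tilde p)|^2w(\tilde p)\,\langle p-\tilde p\rangle^{-3}\,d\tilde p. \tag{B1}$$

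*In particular, $\sum_a|E_a(p)|^2w(p)\le CT^2$.*

*Proof.* The function $B$ is the Fourier transform of a measure on $[-T,T]^2$. It is therefore unchanged by convolution with $T^2\Phi(T\,\cdot)$, where $\Phi$ is a fixed Schwartz function whose transform equals $1$ on $[-1,1]^2$. By Cauchy–Schwarz, for any $m>2$,

$$|B(p)|^2+T^{-2}|\nabla B(p)|^2\le C_mT^2\int|B(\tilde p)|^2\langle p-\tilde p\rangle^{-m}d\tilde p .$$

If $|y|\le1/T$, integrate the gradient from the diagonal, where $B$ vanishes. In all cases we get

$$|B(p)|^2\le C_mT^2\min(1,T^2y^2)\int|B(\tilde p)|^2\langle p-\tilde p\rangle^{-m}d\tilde p. \tag{B2}$$

Next, $|z|,|z'|\le|zz'|\le|L|+1$. With $\Delta=|p-\tilde p|$, this gives

$$|L(\tilde p)|\le|L(p)|+2\Delta(|L(p)|+1)+\Delta^2\le C\langle p-\tilde p\rangle^2\big(|L(p)|+1/T\big).$$

Using $|y|\le|L|$ and (A1), we conclude that

$$\min(1,T^2y^2)\,w(p)\le\frac{4k(p)}{(|L(p)|+1/T)^2}\le C\langle p-\tilde p\rangle^{m_0}w(\tilde p),$$

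where $m_0$ depends only on $K$. Taking $m=m_0+3$ in (B2) proves (B1). For the last assertion, apply (B1) to $B=\sum_a\overline{E_a(p)}E_a$. ∎

**Lemma B2.** $\mathcal I(\delta)\le CT^2(\delta+1/T)^{-1/2}$.

*Proof.* Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is the restriction of $\varphi$ to $\{|L|\le1/T\}$.

For $\varphi_2$, Bessel's inequality and Lemma B1 give

$$\|H_{\varphi_2}\|^2_{\rm HS}\le CT^2\int\varphi_2^2\,dp\le CT^2\int\frac{dp}{|L|^2+T^{-2}} .$$

We have the identity

$$|L|^2=\frac{(\omega^2+\delta)^2}{|z|^2}+|z|^2\Big(\omega'-\frac{g^2\omega}{|z|^2}\Big)^2 .$$

The integral over $\omega'$ is thus $\pi[(\omega^2+\delta)^2+|z|^2/T^2]^{-1/2}$, which is at most $C/(\omega^2+\delta+1/T)$. Integrating over $\omega$ gives the required bound.

For $\varphi_1$, put $\sigma=(\omega+\omega')/2$ and $s=\delta+\sigma^2$, so that $\operatorname{Re}L=s-y^2/4$. On $\{|L|\le1/T\}$ we have $|y|\le1/T$ and $s\le5/(4T)$. In particular, this set is empty unless $\delta\le5/(4T)$. On it,

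$$|L|^2\ge s^2+(1-s/2)y^2\ge\tfrac38(s^2+y^2),\qquad |\varphi|\le C\Big(1+\frac{s}{s^2+y^2}\Big).$$

Hence $\int|\varphi_1|\,dy\le C$ for every $\sigma$, however narrow the ridge is. Since $|\sigma|\le CT^{-1/2}$ on this set,

$$\int|\varphi_1|\,dp\le CT^{-1/2},\qquad \sup_{\tilde p}\int|\varphi_1(p)|\langle p-\tilde p\rangle^{-3}dp\le C/T .$$

By Lemma B1, the first bound gives $\operatorname{tr}H_{|\varphi_1|}\le CT^{3/2}$, and the second gives $\|H_{|\varphi_1|}\|\le CT$.

In an eigenbasis of $H_{\varphi_1}$, each eigenvalue is bounded in modulus by the corresponding diagonal entry of $H_{|\varphi_1|}$. Therefore

$$\|H_{\varphi_1}\|_{\rm HS}^2\le\|H_{|\varphi_1|}\|\operatorname{tr}H_{|\varphi_1|}\le CT^{5/2}.$$

This is the required bound, because $\delta\le5/(4T)$. ∎

**Proof of Theorem 1.** Fisher information adds over participants. Total variation is at most half the integral of its square root. The two limiting laws are therefore at distance at most

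$$CT\sqrt M\,\Big|\int_{\delta_0}^{\delta_1}(\delta+1/T)^{-1/4}d\delta\Big|\le C'\,\frac{|\delta_1-\delta_0|}{\varepsilon(\delta_0)} .$$

Here we used $\int_a^b t^{-1/4}dt\le\frac43(b-a)b^{-1/4}$.

For small $c$ the distance is at most $1/5$. The error probability, averaged over the two hypotheses and the prior, then has lower limit at least $2/5$. By the reverse Fatou lemma, its upper limit is at least $2/5$ at some fixed parameter. ∎

**Proof of Proposition 4.** For equally spaced samples, $\mathcal B$ is the orthogonal complement of the symmetric Toeplitz matrices. By the reduction above, up to a vanishing error in total variation,

$$G=A+N^{-1/2}Z^\perp.$$

Here $A$ is a random Toeplitz matrix whose density does not depend on $\delta$. By rotation invariance, the information in the sample covariance is that in its eigenvalues, or equivalently in $\Pi(G)=(\operatorname{tr}G,\dots,\operatorname{tr}G^n)$.

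Landau [15] proved that any $n$ real numbers form the spectrum of a real symmetric Toeplitz matrix. The restriction of $\Pi$ to these matrices is thus a polynomial map $\mathbb R^n\to\mathbb R^n$ whose image has interior. By Sard's theorem its Jacobian is not identically zero, so it is nonzero almost everywhere.

For fixed $Z^\perp$, the maps $\Pi(\,\cdot+N^{-1/2}Z^\perp)$ converge locally in $C^1$. Changing variables on small balls where the limit is a diffeomorphism shows that $\Pi(G)\to\Pi(A)$ in total variation. This limit does not depend on $\delta$, and we conclude as in Theorem 1. ∎

### Appendix C: Accuracy of the estimator

Fix $\kappa\in[1/T,2]$ with $\delta\le\Lambda\kappa$. Constants may depend on $K,\Lambda,\beta$ and the taper, and $T$ is large in terms of these. The number of terms in (5) satisfies

$$n_\kappa\ge\tfrac14MT^2\kappa^{3/2}\ge\tfrac14\sqrt T .$$

**Exact calibration.** For $\alpha=(j,l)$, put $p_\alpha=(j,l)/T$. Transposing $b$ replaces $p$ by $p^\sharp=(-\omega',-\omega)$, which preserves $y$, $L$ and $k$. The symmetrized kernel of $Y_\alpha(x)$ is therefore

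$$F_\alpha(p)=\tfrac12\big(F^0_\alpha(p)+F^0_\alpha(p^\sharp)\big),\qquad F^0_\alpha=-iy\,\hat\chi(T\omega-j)\,\overline{\hat\chi(T\omega'-l)} .$$

The kernel of $Y_\alpha(h)$ is $z\bar z'F_\alpha$, so that of $Y_\alpha(h)-g^2Y_\alpha(x)$ is $LF_\alpha$. All these kernels vanish on the diagonal. Since $G_{ac}\to\int q\,\hat u_a\overline{\hat u_c}\,d\omega$ in probability,

$$V_\alpha\to v_\alpha:=2\int|F_\alpha|^2k\,dp .$$

Define

$$\xi_\alpha=\frac{Y_\alpha(h)-g^2Y_\alpha(x)}{\sqrt{v_\alpha}},\qquad \rho_\alpha=\frac{\kappa\,Y_\alpha(x)}{\sqrt{v_\alpha}},\qquad f_\alpha=F_\alpha\sqrt{2k/v_\alpha}.$$

By Lemma A2, the $\xi_\alpha$ and $\rho_\alpha$ converge jointly to centered Gaussian variables, which we denote by the same letters in this appendix. Their covariances are the $L^2(dp)$ inner products of the functions $f_\alpha$ and $\kappa f_\alpha/L$. In particular, for every spectrum,

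$$\mathbb E|\xi_\alpha|^2=\int|f_\alpha|^2dp=1. \tag{C1}$$

**Localization.** Consider the square of half-width $1/(4T)$ centered at $p_\alpha$. On it,

$$|y|\asymp\kappa,\qquad \omega,\omega'\asymp\sqrt\kappa,\qquad \operatorname{Re}L\asymp|L|\asymp\kappa .$$

Both taper factors of $F_\alpha^0(p)$ have modulus at least $\cos(1/4)$ there. The reflected term is $O(|y|/T)$, because $j\ge\sqrt T$ and $\hat\chi$ decays rapidly. Hence $|F_\alpha|\ge c\kappa$ on the square.

Everywhere, $|y|\le C\kappa\langle p-p_\alpha\rangle$, and the same holds with $p_\alpha^\sharp$. By (A1) and the decay of $\hat\chi$, it follows that

$$v_\alpha\asymp\kappa^2k(p_\alpha)/T^2,$$

and that the square carries a fraction at least $c$ of $\int|f_\alpha|^2$. Using also $|y|\le|L|$, we get, for every $m$,

$$|f_\alpha|+\kappa|f_\alpha/L|\le C_mT\big(\langle p-p_\alpha\rangle^{-m}+\langle p-p_\alpha^\sharp\rangle^{-m}\big). \tag{C2}$$

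In particular, $\mathbb E|\rho_\alpha|^2\le C$.

**Positive slope.** We have

$$\mathbb E\operatorname{Re}(\xi_\alpha\bar\rho_\alpha)=\kappa\int|f_\alpha|^2\operatorname{Re}(1/L)\,dp .$$

The square contributes at least $c$, and the integrand is nonnegative wherever $\omega\omega'\ge0$. Where $\omega\omega'<0$, we have $\operatorname{Re}(1/L)\ge\omega\omega'/y^2\ge-1/4$. That region is at distance at least $\sqrt\kappa\ge T^{-1/2}$ from $p_\alpha$ and $p_\alpha^\sharp$, so by (C2) its $|f_\alpha|^2$-mass is $O(1/T)$. For large $T$, therefore,

$$\mathbb E\operatorname{Re}(\xi_\alpha\bar\rho_\alpha)\ge c. \tag{C3}$$

**Concentration.** Conjugating a variable reflects its kernel through the origin. By (C2), the covariance between a variable of index $\alpha$ and one of index $\alpha'$, conjugated or not, is at most

$$C\sum_\pm\big(\langle p_\alpha\pm p_{\alpha'}\rangle^{-3}+\langle p_\alpha\pm p_{\alpha'}^\sharp\rangle^{-3}\big).$$

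The points lie on the lattice $T^{-1}\mathbb Z^2$, so the sum of this bound over $\alpha'$ is at most $C$. Different participants are independent. By Wick's formula, each of

$$a_0=\operatorname{avg}|\xi_\alpha|^2-1,\qquad a_1=\operatorname{avg}\operatorname{Re}(\xi_\alpha\bar\rho_\alpha),\qquad a_2=\operatorname{avg}|\rho_\alpha|^2$$

has variance at most $C/n_\kappa$. By (C1), (C3) and Chebyshev's inequality, with probability at least $1-\beta$,

$$|a_0|<C_0/\sqrt{n_\kappa},\qquad a_1>c_0,\qquad a_2<C_0. \tag{C4}$$

**Proof of Theorem 2.** The polynomial $t\mapsto\Psi_\kappa(\delta+\kappa t)$ converges in law to $a_0+2a_1t+a_2t^2$. Put $t_0=C_0/(c_0\sqrt{n_\kappa})$. For large $T$, on the event (C4), the limit is negative at $-t_0$ and positive at $t_0$.

These strict inequalities define an open event, so they hold at finite $N$ with lower limiting probability at least $1-\beta$. When they hold, the larger root of the convex quadratic lies between $-t_0$ and $t_0$. Hence

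$$|\hat\delta_\kappa-\delta|\le\kappa t_0\le\frac{C\kappa^{1/4}}{T\sqrt M}. \tag{C5}$$

Apply this first with $\kappa=\Lambda=1$ and failure probability $\beta/2$, to get $|\hat\delta_1-\delta|\le C_1/T$. On that event,

$$\frac{\delta+1/T}{C_1+2}\le\hat\kappa\le(2C_1+2)(\delta+1/T).$$

This range contains a bounded number of dyadic scales. Apply (C5) to each admissible one, with $\Lambda=C_1+2$ and total failure probability $\beta/2$. ∎

### Appendix D: Finite ratio of units to recording time

We prove Theorem 3. Take $M=\kappa=1$ and $N\ge rT$, and condition on $W\in\Omega$. Constants may depend on $\delta,K,r$, and all estimates are uniform in $q$. Now $\xi_\alpha$ and $\rho_\alpha$ denote the finite-$N$ variables, and $U_\alpha=V_\alpha/v_\alpha$.

**Cumulants.** For each $j\in[T,4T]$, take the real and imaginary parts of $x[e_j]$, $x[\dot e_j]$ and $x[\ddot e_j]$, and divide them by $\sqrt{q(j/T)/T}$. By (2) and $S\le CqI$, the cross-covariance matrix of two such vectors with indices $j,j'$ has norm at most $C(1+|j-j'|)^{-3}$.

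Write the overlap matrix of the twelve vectors belonging to $\alpha=(j,l)$ as its conditional mean plus $N^{-1/2}Z_\alpha$. A joint cumulant of $s\ge2$ entries of the $Z$'s equals $N^{-s/2}$ times a finite sum of traces of cyclic products of $s$ cross-covariance matrices. It is therefore $O(N^{1-s/2})$.

If the cumulant involves both $\alpha$ and $\alpha'$, it carries a further factor $(1+d_{\alpha\alpha'})^{-3}$. Here $d_{\alpha\alpha'}$ is the least distance between an index of $\alpha$ and an index of $\alpha'$. There are of order $T^2$ pairs $\alpha'$, and these factors sum to $O(T)$.

By the moment–cumulant formula, polynomials in $Z_\alpha$ of bounded degree and coefficients have bounded moments. Their averages over $\alpha$ have conditional variance $O(1/T)$.

**Denominators.** Since $v_\alpha\asymp q(j/T)q(l/T)/T^2$, the variables $\xi_\alpha$ and $\rho_\alpha$ are linear forms in $Z_\alpha$ with bounded coefficients. Likewise,

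$$U_\alpha=1+m_\alpha+N^{-1/2}\ell_\alpha(Z_\alpha)+O(\|Z_\alpha\|^2/N),$$

where $\ell_\alpha$ is a bounded linear form and $m_\alpha$ depends only on $W$. More precisely, $|m_\alpha|\le C(\Delta_j+\Delta_l)$, where

$$\Delta_j=T\int(1+|T\omega-j|)^{-3}\,\Big|\frac{\operatorname{tr}_NS(\omega)}{q(\omega)}-1\Big|\,d\omega .$$

By Lemma A1, $\Delta_j=O(1/N)$ in $L^2(\Omega)$. Take a union bound over the $O(T)$ values of $j$, and use sixth moments for the $O(T^2)$ matrices $Z_\alpha$. Both $\max_j\Delta_j$ and $\max_\alpha\|Z_\alpha\|/\sqrt N$ tend to zero in probability. So $\max_\alpha|U_\alpha-1|\to0$ in probability, and expanding $1/U_\alpha$ gives

$$\Psi_1(\delta)=\operatorname{avg}\big(|\xi_\alpha|^2-1\big)-N^{-1/2}\operatorname{avg}|\xi_\alpha|^2\ell_\alpha(Z_\alpha)+O_{\mathbb P}(1/N).$$

**The root.** The first average has conditional mean $O_{\mathbb P}(1/N)$, by (A2), (C1) and Lemma A1. Since $\operatorname{tr}_N[S(\omega)S(\omega')]\le Cw$ on $\Omega$, the covariance bounds of Appendix C still hold. They contribute $O(T^{-2})$ to its conditional variance, and fourth cumulants contribute $O(1/(NT))$.

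The second average has conditional mean $O(N^{-1/2})$, because each term's mean is a third cumulant. Its conditional variance is $O(1/T)$. Altogether,

$$\Psi_1(\delta)=O_{\mathbb P}\big(T^{-1}+(NT)^{-1/2}+N^{-1}\big)=O_{\mathbb P}(1/T).$$

By (C3), Lemma A1 and the same variance bounds, the linear coefficient of $t\mapsto\Psi_1(\delta+t)$ exceeds a positive constant with probability tending to one. Its quadratic coefficient is $O_{\mathbb P}(1)$. The sign argument of Appendix C now gives $\hat\delta_1-\delta=O_{\mathbb P}(1/T)$.

**The converse.** Keep $D$ fixed. Given the matrix $gW$, the law of the recording does not depend on $g$. The two laws of this matrix have relative entropy

$$\tfrac12N^2(s-1-\log s),\qquad s=1-\frac{c}{g^2N},$$

which is $O(c^2/g^4)$ for small $c$. By Pinsker's inequality, their total variation distance is at most $1/5$ once $c$ is small enough. ∎
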